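# Every entropy class of the perceptron contains a function with polynomial weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly initialised perceptron with $n$ Boolean inputs and no threshold bias term maps exactly $t$ inputs to $1$ with probability $2^{-n}$, for each $0\le t<2^n$ (Mingard et al., 2019). This favours functions of low entropy on average. We determine how far it can be strengthened to a bound on individual functions. For Gaussian or uniform weights and every $t$, the most probable function with $t$ ones has probability $2^{-n}n^{-\Theta(k)}$, where $k$ is the number of binary digits of $\min(t,2^n-1-t)$.

The lower bound rests on our main construction: for every $0\le t<2^n$, some perceptron with integer weights of size $n^{O(1)}$ maps exactly $t$ points of $\{0,1\}^n$ to $1$. The standard construction uses exponentially large weights. It follows that $\Theta(\log n)$ bits per weight are necessary and sufficient to reach every value of $t$.

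## 1 Introduction

One way to describe the inductive bias of a neural network is through the probability $P(f)$ that it computes a function $f$ when its weights are drawn at random. Arguments from algorithmic information theory suggest that $P(f)$ can be large only for simple $f$ (Dingle et al., 2018; Valle-Pérez et al., 2018). Simple functions can still be very improbable, as Dingle et al. (2019) observed for perceptrons with quantised weights. These arguments therefore do not tell us which probabilities are attained.

Mingard et al. (2019) proved an exact result for the perceptron without a threshold bias term, which we call the *uniformity theorem*. If the weights have a density that is invariant under sign changes, then the number of inputs mapped to $1$ is uniform on $\{0,\dots,2^n-1\}$. Each class $\mathbb F_t$ of functions with $t$ ones thus has mass $2^{-n}$, and members of small classes are more probable on average.

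For a single function, this gives only $P(f)\le2^{-n}$, and the average can be misleading. In the experiments of Mingard et al. with $n=7$, the most probable functions in $\mathbb F_{64}$ are more probable than those in $\mathbb F_{47}$, despite their higher entropy. The authors attribute such effects to the periodic truth tables that are available when $t$ divides $2^n$. They show that one of these, $f(x)=x_n$, has probability $2^{-n}/n!$ under uniform weights. For a general $t$, the obvious member of $\mathbb F_t$ has weights $\pm1,\pm2,\dots,\pm2^{n-1}$, which guarantee only probability $2^{-O(n^2)}$. This leaves room for a much stronger bias against high entropy at all but a few special values of $t$.

Ruling that out leads to an inverse counting problem: can a halfspace with small weights contain any prescribed number of points of the cube? Most threshold functions do not have small weights. There are $2^{(1-o(1))n^2}$ of them (Zuev, 1989), only $2^{O(n\log n)}$ have polynomial weights, and some need weights $n^{\Omega(n)}$ (Håstad, 1994). Low-weight approximators (Servedio, 2007) change the function on a small fraction of the inputs, and so need not preserve $t$.

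Prescribed counts have been studied in other models. Chakraborty et al. (2015) realise any count by a chain formula, which is the exponential-weight construction above. Chandran et al. (2025) realise $t$ by a DNF with $O(\sqrt{\log t}\log\log t)$ terms, using additional variables. Melo and Winter (2017) and Groenland and Johnston (2018) study the possible numbers of cube points on a linear subspace, with no restriction on the coefficients. To our knowledge, no subexponential bound on the weights was known for halfspaces. We prove a polynomial bound, with no additional variables.

## 2 Summary of key results

1. In Section 4.1 we show that every positive integer up to $2^n/n^{O(1)}$ is the number of solutions in $\{0,1\}^n$ of one linear equation with positive integer coefficients of polynomial size.

2. In Section 4.2 we deduce that every class $\mathbb F_t$ contains a function with integer weights of polynomial size.

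3. In Section 4.3 we show that $\Theta(\log n)$ bits per weight are necessary and sufficient for every class to have positive probability. Exact uniformity needs at least $n-O(\log n)$ bits.

4. In Section 5 we prove that $\max_{f\in\mathbb F_t}P(f)=2^{-n}n^{-\Theta(k)}$ for every $t$. The upper bound extends the entropy bias to individual functions. The lower bound shows that, in every class, only the constant in the exponent can be improved.

Full proofs are in the appendices.

## 3 Definitions, terminology, and notation

Logarithms are to base $2$, and $\|\cdot\|$ without a subscript is the $\ell_1$ norm. The letters $c$ and $C$ denote positive constants that may change between statements.

**Definition 3.1 (Entropy classes).** The perceptron with weights $w\in\mathbb R^n$ computes the function on $\{0,1\}^n$ that equals $1$ exactly when $\langle w,x\rangle>0$. We write $\mathcal T(w)$ for its number of ones, and $\mathbb F_t$ for the set of such functions with $t$ ones. The entropy of a function in $\mathbb F_t$ is the binary entropy of $t/2^n$. We put
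$$k=k(t)=\lceil\log\min(t+1,\,2^n-t)\rceil\in\{0,\dots,n-1\}.$$

**Definition 3.2 (Tie-free weights).** A vector $w$ is *tie-free* if $\langle w,x\rangle\ne0$ for every non-zero $x\in\{0,1\}^n$.

**Definition 3.3 (Admissible initialisation).** An initialisation is *admissible* if the weights are i.i.d. with a fixed even density and there are $\gamma,\Gamma,\kappa>0$ such that:

- the density is at most $\Gamma$ everywhere and at least $\gamma$ on $[-\gamma,\gamma]$;
- $\mathbb E\,e^{\kappa w_1^2}<\infty$.

Centred Gaussian and uniform weights are admissible. We write $P^*(t)=\max_{f\in\mathbb F_t}P(f)$.

**Definition 3.4 (Tables).** A *table* is a vector $u$ of positive integers. Its *length* $\operatorname{len}(u)$ is its number of coordinates, and its *height* is $\operatorname{ht}(u)=\lceil\log(\|u\|+1)\rceil$. Its *entries* are the numbers
$$N_u(\theta)=|\{x\in\{0,1\}^{\operatorname{len}(u)}:\langle u,x\rangle=\theta\}|,\qquad\theta\in\mathbb Z.$$
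Every table has $0$ and $1$ among its entries.

## 4 Small weights in every entropy class

### 4.1 Prescribing the number of points on a hyperplane

**Theorem 4.1.** *There is a constant $C$ such that, for all $n\ge2$, every integer $1\le N\le2^n/n^C$ is an entry of a table $u$ of length $n$ with $\|u\|\le n^C$.*

A polynomial loss in the range of $N$ is unavoidable, since no entry exceeds $\binom n{\lfloor n/2\rfloor}=O(2^n/\sqrt n)$ (Erdős, 1945). The theorem is proved in Appendices A and B.

*Proof sketch.* One equation can evaluate a sum of products of table entries, using one selector variable per product. Each selector halves the fraction of the cube that can be reached, so we cannot afford one for each digit of $N$. Instead we store information in a set $A$ of $d$ small weights, whose variables remain free. The set is determined by the first $O(\sqrt d)$ moments of its subset sums, and these can be read with few selectors.

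A linear hash with a short description turns the moments of two such sets into arbitrary digits. In this way a table of length $O(d)$ and height $O(\log d)$ controls the binary digits of $N/2^n$ from position about $d^{7/8}$ to position about $d/\log d$. The earlier digits are handled in the same way with $d^{0.9}$ in place of $d$, and so on. The heights decrease geometrically and sum to $O(\log n)$. The later digits are cheap enough to write down using selectors. ∎

### 4.2 Prescribing the number of points above a hyperplane

**Theorem 4.2.** *There is a constant $C$ such that, for all $n\ge1$ and $0\le t<2^n$, there is a tie-free $w\in\mathbb Z^n$ with $\mathcal T(w)=t$ and $\|w\|\le n^C$.*

In particular, every integer from $1$ to $2^n$ is the number of feasible solutions of a knapsack constraint with $n$ items of polynomial size. The proof is in Appendix C.

*Proof sketch.* Two extra variables turn an equation with $N$ solutions into a perceptron that is positive on half of the cube plus $N$ points. This covers values of $t$ just above $2^{n-1}$. Adding a uniformly distributed integer to the linear form makes its distribution function exactly linear on a long interval, which extends the range to $\frac{11}{16}2^n$. Complementing and concatenating binary expansions gives all other values. ∎

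### 4.3 Effect of weight precision on $P(t)$

**Corollary 4.3.** *Let the weights be independent and uniform on $\{-W,\dots,W\}$, with $W\ge1$, and let $P(t)$ be the probability that $\mathcal T(w)=t$.*

1. *If $W\ge n^C$, then $P(t)>0$ for all $0\le t<2^n$.*
2. *If $W\le n/10$, then $P(t)=0$ for some such $t$.*
3. *If $P(t)=2^{-n}$ for all such $t$, then $W\ge(2^n-1)/n$.*

*Proof.* The first part is Theorem 4.2. For the second, $\mathcal T(w)$ depends only on the multiset of weights, and there are $\binom{n+2W}{2W}\le(6e)^{n/5}<2^n$ multisets.

For the third, $\mathcal T(w)+\mathcal T(-w)\le2^n-1$, with equality only for tie-free $w$. Uniformity gives $\mathbb E\,\mathcal T=(2^n-1)/2$, so every sign change of a vector in the support is tie-free. The subset sums of its absolute values are then distinct, and so $\|w\|\ge2^n-1$. ∎

The last argument applies to any distribution on $\{-W,\dots,W\}^n$ that is invariant under sign changes, including those designed to avoid ties.

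## 5 Entropy bias for individual functions

### 5.1 The most probable function in $\mathbb F_t$

When $k=0$ the class has one member, of probability $2^{-n}$. The next theorem covers every other class.

**Theorem 5.1.** *For each admissible initialisation there is a constant $C$ such that, for all sufficiently large $n$ and all $0<t<2^n-1$,*
$$2^{-n}\,n^{-k}\,(2k)^{-Ck}\;\le\;P^*(t)\;\le\;2^{-n}\,n^{-k/100}.$$
*If $k\le n^{0.9}$, then also $P^*(t)\le2^{-n}\big/\binom nk$.*

The proof is in Appendix D.

*Proof sketch.* For the lower bound, apply Theorem 4.2 to $k$ coordinates and make the other weights negative. The function survives perturbations of inverse polynomial size.

For the upper bound, $f$ fixes the signs of the weights, which accounts for $2^{-n}$. It also fixes which subsets of their absolute values have the smallest sums. For small $k$, this either identifies the smallest weights or forces nearly all weights to lie within a factor of two. For large $k$, it confines the weights to a thin neighbourhood of a line. ∎

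### 5.2 Consequences for the bias within $\mathbb F_t$

Theorem 5.1 gives $P^*(t)=2^{-n}n^{-\Theta(k)}$ uniformly in $t$. For $k=n^{o(1)}$ it also gives the constant:
$$P^*(t)=2^{-n}n^{-(1+o(1))k}.$$

For fixed $\varepsilon>0$, every class with $2^{\varepsilon n}\le t\le2^n-2^{\varepsilon n}$ has $P^*(t)=2^{-\Theta(n\log n)}$. This range runs from exponentially small entropy to maximal entropy. Divisibility properties of $t$, such as those that distinguish $64$ from $47$, can affect only the constant in the exponent.

Averages behave differently. Setting $x_n=1$ yields every threshold function of $n-1$ variables, so by Zuev's count the largest class has $2^{(1-o(1))n^2}$ members. Its average probability is $2^{-(1-o(1))n^2}$. Theorem 5.1 shows that in no class does a bound of this order hold for all members.

The upper bound needs a condition on the tails, unlike the uniformity theorem. For Laplace weights, $f(x)=x_n$ has probability
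$$2^{-n}\Pr\Big(|w_n|>\sum_{i<n}|w_i|\Big)=2^{-(2n-1)},$$
although $k=n-1$. The lower bound does not use the tail condition.

## 6 Discussion and future work

The entropy bias of the perceptron holds for individual functions, and we have found its strength in every class up to a constant in the exponent. The bias cannot be stronger because every value of $t$, however irregular its binary expansion, is attained by weights of low precision.

Our results are asymptotic, and we have not optimised the constants. They give no numerical information at sizes such as $n=7$. The counting bound in Corollary 4.3 leaves open whether weights of size $O(n)$ always suffice. The hashing step is existential, so it is also open whether polynomial weights can be found from $t$ in polynomial time. Finally, it would be interesting to know whether $O(\log n)$ bits per weight already make $P(t)$ close to uniform in total variation.

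## A Operations on tables

A *counter of size $2^e$* is the table $(1,2,\dots,2^{e-1})$. Its linear form takes each value in $\{0,\dots,2^e-1\}$ exactly once. We repeatedly use the standard device of merging several equations by placing them in separate digits.

**Lemma A.1.** *Let $u$ be a table.*

1. *(Padding.) Its length can be increased by any $p\ge0$, keeping all its entries and increasing its height by $O(\log(p+2))$.*
2. *(Digits.) For each $e\ge1$, some table of length $2e$ and height $e+1$ has the entries $0,1,\dots,2^e$.*
3. *(Completion.) Some table of length $\operatorname{len}(u)+2\operatorname{ht}(u)$ and height at most $4\operatorname{ht}(u)$ has all the entries of $u$, and also the entry $2^{\operatorname{len}(u)}$.*

*Proof.* For the first part, append $p$ copies of $\|u\|+1$. For the second, take two counters of size $2^e$. The entry at $0\le\theta<2^e$ is $\theta+1$.

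For the third, let $W=2^{\operatorname{ht}(u)}$, let $U,U'$ be the values of two counters of size $W$, and use the form
$$\langle u,x\rangle+U+2W(U+U').$$
Its total weight is below $4W^2$, and its value determines both $\langle u,x\rangle+U$ and $U+U'$. A target $\theta<W$ forces $U=U'=0$ and has $N_u(\theta)$ solutions. The target $(W-1)+2W(W-1)$ has exactly one solution for each $x$. ∎

**Lemma A.2 (Sums of products).** *Given tables $u^1,\dots,u^p$, call a product of one entry from each a term. Suppose that $N_1,\dots,N_q$ are sums of terms, with at most $L$ terms altogether, where $L\ge q$. Then $N_1,\dots,N_q$ are entries of one table of length $L+\sum_i\operatorname{len}(u^i)$ and height at most $\sum_i\operatorname{ht}(u^i)+O(\log2L)$.*

*Proof.* Put $V_i=\prod_{j<i}2^{\operatorname{ht}(u^j)}$, $V=V_{p+1}$ and $\Phi=\sum_iV_i\langle u^i,x^i\rangle$. Then $0\le\Phi<V$, and each non-zero term is the number of solutions of $\Phi=\Theta$ for some $0\le\Theta<V$.

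For each non-zero term of $N_j$, add a selector variable of weight $(q+j)V-\Theta$. Bring the number of new variables up to $L$ with weights $2qV+1$. Now consider the target $(q+j)V$. The filler variables must be $0$. At least one selector must be $1$, since $\Phi<V$. At most one can be $1$, since each weighs more than $qV$. If that selector belongs to $N_{j'}$, the equation reads $\Phi-\Theta=(j-j')V$, which holds exactly when $j=j'$ and $\Phi=\Theta$. So there are $N_j$ solutions. The total weight is below $4L^2V$. ∎

**Lemma A.3 (Binomial digits).** *Let $\mu,\rho\ge1$ be integers and $s=\lceil\mu/\rho\rceil$. There are entries $\beta_1,\dots,\beta_s$ of the all-ones table of length $\mu$ such that every integer $0\le Y<2^\mu$ equals $\sum_ry_r\beta_r$ for some integers $0\le y_r<(\mu+1)2^\rho$.*

*Proof.* Let $\beta_r$ be the largest $\binom\mu j$ not exceeding $2^{(r-1)\rho}$. Consecutive binomial coefficients differ by a factor of at most $\mu$, and the largest is at least $2^\mu/(\mu+1)$. Hence $\beta_r\ge2^{(r-1)\rho}/(\mu+1)$. Divide with remainder by $\beta_s,\dots,\beta_1=1$ in turn. The number divided by $\beta_r$ is below $2^{r\rho}$, which gives the bound on $y_r$. ∎

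**Corollary A.4 (Storing a list).** *For any $\rho\ge1$, any $q$ integers in $[0,2^\mu)$ are entries of one table of length $\mu+q\lceil\mu/\rho\rceil+O(\rho+\log\mu)$ and height $O(\rho+\log q\mu)$.*

*Proof.* Expand each integer by Lemma A.3, and apply Lemma A.2 to the all-ones table and a digit table. ∎

## B Proof of Theorem 4.1

Let $g$ be a sufficiently large integer, and put $d=g^8$ and $J=6g^4$. Let $\mathcal A$ be the family of $d$-element subsets of $\{1,\dots,2d\}$, so that $|\mathcal A|\ge2^d$.

### B.1 Reading a set from a few entries

The last step of the next proof is the bound of Borwein, Erdélyi and Kós (1999) on the order of vanishing at $1$ of a polynomial with coefficients in $\{0,\pm1\}$. We include a short argument for it.

**Lemma B.1.** *There are integers $B=O(g^4\log g)$ and $m'=d+O(g^4\log g)$, and an injective map $D:\mathcal A\to\{0,\dots,2^B-1\}^J$, with the following property. For each $A\in\mathcal A$, some table $u_A$ of length $m'$ and height $O(\log g)$ has the entries $2^{m'-B}D_j(A)$ for $1\le j\le J$.*

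*Proof.* Let $2^e$ be the least power of two above $2d^2+J$. Let $u_A$ consist of the elements of $A$ and $J$ counters of size $2^e$. Put $m'=d+Je$ and $B=J(e+1)$, so that $m'-B=d-J$.

Write $S(x)=\sum_{a\in A}ax_a\le2d^2$. For $\theta=2d^2+j$ with $1\le j\le J$, the upper limits of the counters play no role, so
$$N_{u_A}(\theta)=\sum_{x\in\{0,1\}^A}\binom{\theta-S(x)+J-1}{J-1}.\tag{1}$$
The summand is an integer-valued polynomial in $x$ of degree less than $J$. Its multilinear expansion has integer coefficients, by Möbius inversion. Each monomial sums over the cube to a multiple of $2^{d-J}$. Therefore
$$D_j(A)=N_{u_A}(2d^2+j)/2^{d-J}$$
is an integer. It is below $2^B$ because the entry is below $2^{m'}$.

It remains to prove injectivity. The right side of (1) is a polynomial in $\theta$ of degree $J-1$, so $D(A)$ determines it. Its coefficients determine, one after another, the moments of $S$ of order less than $J$ under uniform $x$. These determine the cumulants of the same orders. We have
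$$\ln\mathbb E\,e^{zS}=\sum_{a\in A}\big(az/2+\ln\cosh(az/2)\big),$$
and all Taylor coefficients of $\ln\cosh$ of positive even order are non-zero. So $D(A)$ determines $\sum_{a\in A}a^i$ for all even $i<J$, the sum for $i=0$ being $d$. It therefore determines $\sum_{a\in A\cup-A}q(a)$ for every polynomial $q$ of degree less than $J$.

Suppose that $A\ne A'$ and $D(A)=D(A')$. Subtract the indicators of $A\cup-A$ and $A'\cup-A'$, and translate the first non-zero position to $0$. This gives $\epsilon_0,\dots,\epsilon_{4d}\in\{0,\pm1\}$ with $\epsilon_0\ne0$ and $\sum_y\epsilon_yq(y)=0$ whenever $\deg q<J$. With $T_{J/2}$ the Chebyshev polynomial, take
$$q(y)=\left(\frac{2\,\big(1-T_{J/2}(1-\frac y{2d})\big)}{9y}\right)^2.$$
This is a polynomial of degree $J-2$. Since $T_{J/2}'(1)=J^2/4=9d$, we have $q(0)=1$. Since $|T_{J/2}|\le1$ on $[-1,1]$,
$$\sum_{y=1}^{4d}|q(y)|\le\frac{16}{81}\cdot\frac{\pi^2}6<1.$$
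Hence $\sum_y\epsilon_yq(y)\ne0$, a contradiction. ∎

### B.2 Turning the entries into arbitrary digits

Cut $D(A)$ into $\Lambda=g^3$ consecutive blocks $D^{(1)}(A),\dots,D^{(\Lambda)}(A)$ of $h=6g$ coordinates each. Put $\rho=\lfloor g^5/10\rfloor$, and fix a prime $Q$ with $2^{2\rho}<Q<2^{2\rho+1}$. Since $Q>2^B$, distinct blocks remain distinct modulo $Q$.

The next proof uses the leftover hash lemma (Impagliazzo et al., 1989), with one hash function reused for all blocks, as in extraction from block sources (Chor and Goldreich, 1988; Zuckerman, 1996). The reuse keeps the description of the hash short.

**Lemma B.2.** *There are a set $I\subseteq\{1,\dots,\Lambda\}$ of size $s\ge cg^3/\log g$ and a vector $\alpha\in\{0,\dots,Q-1\}^h$ with the following property. For every $y\in\mathbb Z_Q^I$ there are $A,A'\in\mathcal A$ such that*
$$\langle\alpha,D^{(r)}(A)+D^{(r)}(A')\rangle\equiv y_r\pmod Q\qquad\text{for all }r\in I.$$

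*Proof.* **Choice of $I$.** We define sets $\mathcal D_r$ of sequences of $r$ blocks, starting from $\mathcal D_\Lambda=D(\mathcal A)$. Given $\mathcal D_r$, consider the prefixes of length $r-1$ of its members. Call a prefix *rich* if it has at least $Q^2$ extensions in $\mathcal D_r$, and *poor* otherwise. One of the two types accounts for at least half of $\mathcal D_r$. Let $\mathcal D_{r-1}$ be the set of prefixes of that type, and put $r$ in $I$ if the type is rich.

The ratio $|\mathcal D_r|/|\mathcal D_{r-1}|$ is at most $2\cdot2^{hB}$ for $r\in I$, and at most $2Q^2$ otherwise. Since $|\mathcal D_0|=1$,
$$2^d\le(2Q^2)^\Lambda\,2^{hBs}\le2^{d/2}\,2^{hBs}.$$
Thus $s\ge d/(2hB)\ge cg^3/\log g$.

**One block.** Let $\alpha$ be uniform in $\mathbb Z_Q^h$, and let $X$ be independent of $\alpha$ and uniform on a set of at least $Q^2$ blocks. Let $p_\alpha$ be the law of $\langle\alpha,X\rangle$ modulo $Q$, given $\alpha$. Two distinct blocks have the same inner product with $\alpha$ with probability $1/Q$, so
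$$\mathbb E_\alpha\sum_{y\in\mathbb Z_Q}\big(p_\alpha(y)-1/Q\big)^2\le Q^{-2}.$$
By Cauchy–Schwarz, the pair $(\alpha,\langle\alpha,X\rangle)$ is within total variation distance $Q^{-1/2}$ of uniform.

**All blocks.** Let $\alpha$ and $y\in\mathbb Z_Q^I$ be independent and uniform. Say that $z\in\mathcal D_r$ *fails* if no $D\in\mathcal D_\Lambda$ extending $z$ satisfies $\langle\alpha,D^{(i)}\rangle\equiv y_i$ for all $i\in I$ with $i>r$. Let $\epsilon(z)$ be the probability of failure. It is $0$ on $\mathcal D_\Lambda$.

For $z\in\mathcal D_{r-1}$, let $X$ be a uniformly random block such that $zX\in\mathcal D_r$. If $r\notin I$, failure of $z$ implies failure of $zX$. If $r\in I$, the same is true once $y_r$ is replaced by $\langle\alpha,X\rangle$, and this replacement changes the probability that $z$ fails by at most $Q^{-1/2}$. In both cases
$$\epsilon(z)\le Q^{-1/2}+\mathbb E_X\,\epsilon(zX).$$

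The empty sequence therefore fails with probability at most $\Lambda Q^{-1/2}<1/2$. So for some $\alpha$, the vectors $(\langle\alpha,D^{(r)}(A)\rangle)_{r\in I}$ with $A\in\mathcal A$ form a set $\mathcal G$ containing more than half of $\mathbb Z_Q^I$. For every $y$, the sets $\mathcal G$ and $y-\mathcal G$ intersect. ∎

### B.3 Controlling a long range of binary digits

**Lemma B.3.** *For every sufficiently large $g$ there are integers $\ell\le K\le m$ and a real number $\zeta\in[0,1]$, depending only on $g$, with*
$$\ell=O(g^7\log g),\qquad K\ge cg^8/\log g,\qquad m\le3g^8,$$
*such that the following holds. For every multiple $p$ of $2^{-K}$ in $[0,2^{-\ell})$, the number $(\zeta+p)2^m$ is an entry of a table of length $m$ and height $O(\log g)$.*

*Proof.* Fix $I$ and $\alpha$ from Lemma B.2 and put $\mu=s\rho$, so that $cg^8/\log g\le\mu\le g^8/10$. Take the numbers $\beta_r$ from Lemma A.3, indexed by $I$.

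Given an integer $0\le Y<2^\mu$, write $Y=\sum_ry_r\beta_r$ with $0\le y_r<(\mu+1)2^\rho<Q$. Choose $A,A'$ by Lemma B.2, and consider the integers
$$E_r=\langle\alpha,D^{(r)}(A)+D^{(r)}(A')\rangle.$$
With $G=2h2^B$, we have $0\le E_r<GQ$ and $E_r\equiv y_r\pmod Q$. So there are integers $1\le e_r\le G$ with $E_r+e_rQ=y_r+GQ$. Hence
$$\sum_{r\in I}\beta_r(E_r+e_rQ)=Y+Y_0,\qquad Y_0=GQ\sum_{r\in I}\beta_r,\tag{2}$$
and $Y_0$ does not depend on $Y$.

We use five tables, each of height $O(\log g)$. The last two come from Corollary A.4 with its parameter $\rho$ set to $1$.

| Table | Entries used | Length |
|---|---|---|
| completion of $u_A$ | $2^{m'-B}D_j(A)$, $2^{m'}$ | $m'+O(\log g)$ |
| completion of $u_{A'}$ | $2^{m'-B}D_j(A')$, $2^{m'}$ | $m'+O(\log g)$ |
| all ones | $\beta_r$ | $\mu$ |
| hash coefficients | $2^B\alpha_1,\dots,2^B\alpha_h$, $Q$ | $O(g^6)$ |
| carries | $e_r$, $1$ | $O(g^7\log g)$ |

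For each $r\in I$ and $j\le h$, take the term
$$\big(2^{m'-B}D^{(r)}_j(A)\big)\cdot2^{m'}\cdot\beta_r\cdot(2^B\alpha_j)\cdot1,$$
and the corresponding term for $A'$. For each $r\in I$, also take $2^{m'}\cdot2^{m'}\cdot\beta_r\cdot Q\cdot e_r$. These are $O(g^4)$ terms, and by (2) they sum to $2^{2m'}(Y+Y_0)$.

By Lemma A.2 and padding, this number is an entry of a table of height $O(\log g)$ and length exactly $m=2m'+\mu+\ell$, where $\ell=O(g^7\log g)$ depends only on $g$. For large $g$ we have $m\le3g^8$. Put $K=\mu+\ell$ and $\zeta=Y_02^{-K}$. The entry equals $(\zeta+Y2^{-K})2^m$, and $Y2^{-K}$ ranges over the required values of $p$. Finally, $\zeta\le1$ because no entry exceeds $2^m$. ∎

### B.4 Combining the ranges

*Proof of Theorem 4.1.* Let $\lambda=\lceil\log N\rceil$. It suffices to show that, for large $\lambda$, the number $N$ is an entry of a table of length at most $\lambda+O(\log\lambda)$ and height $O(\log\lambda)$. Bounded values of $N$ are covered by a digit table, and padding then gives the theorem for a large enough $C$.

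**The stages.** Let $m$ be the integer with $\lambda\le N/2^m<2\lambda$, so that $m=\lambda-O(\log\lambda)$. Fix a large constant $g_*$, and put
$$g_1=\lfloor(\lambda/30)^{1/8}\rfloor,\qquad g_{i+1}=\lceil g_i^{0.9}\rceil.$$
Let $R$ be the last index with $g_R\ge g_*$, so that $g_R=O(1)$. Let $\ell_i,K_i,m_i,\zeta_i$ be given by Lemma B.3 for $g_i$. If $g_*$ is large enough, then for all $i<R$ we have $g_{i+1}\le\min(g_i/2,g_i^{0.95})$ and
$$K_{i+1}\ge cg_i^{7.2}/\log g_i\ge\ell_i.$$
Consequently
$$\sum_{i=1}^Rm_i\le\lambda/5,\qquad R\le\sum_{i=1}^R\log g_i=O(\log\lambda),\qquad K_1\ge c\lambda/\log\lambda.$$

**The leading digits.** The number $z=N/2^m-\sum_i\zeta_i$ lies in $[0,2\lambda)$. Subtract $y2^{-m_R}$ from it, where $y=\lfloor2^{m_R}z\rfloor=O(\lambda)$. The remainder lies in $[0,2^{-\ell_R})$.

For $i=R,\dots,1$ in turn, round the remainder down to a multiple $p_i$ of $2^{-K_i}$ and subtract $p_i$. Since $K_{i+1}\ge\ell_i$, each $p_i$ lies in $[0,2^{-\ell_i})$. So $N_i=(\zeta_i+p_i)2^{m_i}$ is an entry of a table $u^i$ of length $m_i$ and height $O(\log g_i)$. We obtain
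$$N=y\,2^{m-m_R}+\sum_{i=1}^RN_i\,2^{m-m_i}+Z,\qquad0\le Z<2^{m-K_1},\tag{3}$$
where $Z$ is an integer.

**The trailing digits.** Put $m_0=m-\sum_{i\ge1}m_i$ and $\nu=m_0-K_1$. For large $\lambda$ we have $\nu\ge\lambda/5\ge m-m_0$. We can therefore write
$$Z=Z'2^{m-m_0}+Z'',\qquad0\le Z',Z''<2^\nu.\tag{4}$$
Apply Corollary A.4 to $Z'$ and $Z''$, with $\rho=\lceil C'\log\lambda\rceil$ for a large constant $C'$. The resulting table has height $O(\log\lambda)$ and length at most
$$\nu+2\lambda/\rho+O(\log\lambda)\le\nu+K_1=m_0.$$
Pad it to a table $u^0$ of length $m_0$.

**The final table.** Take the completions of $u^0,\dots,u^R$, together with a digit table of length $O(\log\lambda)$ that has the entry $y$. The $i$-th completion has the entries $1$ and $2^{m_i}$, and $\sum_{i=0}^Rm_i=m$. So (3) and (4) express $N$ as a sum of $R+3$ terms. The heights of these tables sum to $O(\log\lambda)$, and their lengths sum to $m+O(\log\lambda)$. Lemma A.2 completes the proof. ∎

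## C Proof of Theorem 4.2

Say that a tie-free $w\in\mathbb Z^n$ *realises* the integer $\mathcal T(w)$, and also its binary expansion written with $n$ digits. We use three facts.

- The vector $-w$ realises the complementary string, since $\mathcal T(-w)=2^n-1-\mathcal T(w)$.
- The all-ones vector realises the all-ones string.
- If $u$ and $v\in\mathbb Z^r$ are tie-free, then so is $w=((\|v\|+1)u,v)$, and $\mathcal T(w)=2^r\mathcal T(u)+\mathcal T(v)$. Thus $w$ realises the concatenated string, with $\|w\|+1=(\|u\|+1)(\|v\|+1)$.

In particular, any string of length $r$ is realised with norm below $2^r$.

**Lemma C.1.** *There is an integer $C_1\ge1$ such that, for large $n$, every integer $t$ with $0\le t/2^n-1/2\le n^{-C_1}$ is realised in $\mathbb Z^n$ with norm at most $n^{C_1}$.*

*Proof.* Let $N=t-2^{n-1}$. If $N=0$, concatenate $1$ with a string of zeros. Otherwise Theorem 4.1 gives a table $u$ of length $n-2$ and polynomial norm $\Sigma$, with $N_u(\theta)=N$ for some $0\le\theta\le\Sigma$. Take
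$$w=(-2u,\;2\theta+1,\;2(\Sigma-\theta)+1).$$
This vector is tie-free. Write $S=\langle u,x\rangle$. The four settings of the last two variables contribute
$$0,\qquad|\{S\le\theta\}|,\qquad|\{S\le\Sigma-\theta\}|=|\{S\ge\theta\}|,\qquad2^{n-2}$$
positive points. These sum to $2^{n-1}+N$. ∎

**Lemma C.2.** *For large $n$, every integer $t$ with $n^{-C_1}<t/2^n-1/2<3/16$ is realised in $\mathbb Z^n$ with norm $n^{O(1)}$.*

*Proof.* Let $E$ be the least power of two with $E\ge2n^{C_1}$, and put $W=En^{C_1}$. Let $M$ be the least power of two with $M\ge Wn^{C_1}$, and put $m=n-3-\log M$.

**An auxiliary table.** Choose the integer $H\in[E2^{m-1},\,E2^{m-1}+2^{m+1})$ with
$$H\equiv t-2^m(t+1)\pmod{2^{m+1}}.$$
Write $H=Et'+e$ with $0\le e<E$. Then $e\equiv t\pmod2$ and $0\le t'/2^m-1/2\le2/E\le m^{-C_1}$. By Lemma C.1, some $w'\in\mathbb Z^m$ of norm at most $n^{C_1}$ realises $t'$. Put
$$\omega=E\|w'\|,\qquad\sigma=E\sum_{w_i'>0}w_i'.$$
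Both numbers are even, and $E\le\sigma\le\omega\le W$.

Let $U$ be the value of a counter of size $M$, and put $S=U+\sigma-E\langle w',x\rangle$. After replacing $x_i$ by $1-x_i$ wherever $w_i'>0$, this is the linear form of a table $v$ of length $n-3$ and norm $\Sigma=M-1+\omega$. Let $F(\theta)$ be the number of points with $S\le\theta$.

**Two formulas for $F$.** For $-E\le z<0$, the solutions of $S=\sigma+z$ correspond to the $t'$ points with $\langle w',x\rangle\ge1$. For $0\le z<E$, they correspond to the $t'+1$ points with $\langle w',x\rangle\ge0$. So for $\theta_1=\sigma+e-1\in[0,2W]$,
$$F(\theta_1)-F(\theta_1-E)=(E-e)t'+e(t'+1)=H.\tag{5}$$
Also, $S-U$ lies in $[0,\omega]$ and has mean $\omega/2$, so
$$F(\theta)=2^m(\theta+1-\omega/2)\qquad\text{for }\omega\le\theta<M.\tag{6}$$

**The perceptron.** Put $\theta_2=\Sigma-\theta_1+E-1$, and define $\theta_3$ by
$$t=2^{n-1}+H+2^m(2\theta_3+\theta_1+2-\omega).$$
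Both $(t-2^{n-1}-H)/2^m$ and $\theta_1$ are integers congruent to $t+1$ modulo $2$, so $\theta_3$ is an integer. Since $2^n=8M2^m$, we have
$$|\theta_3-4M(t/2^n-1/2)|\le2W.$$
For large $n$ it follows that $\theta_3\ge2W$ and $\theta_1+\theta_3\le3M/4+4W<M$.

Take $w=(-4v,\,4\theta_1+1,\,4\theta_2+1,\,4\theta_3+1)$. If the last three variables form the vector $y$, the inner product is $4(\sum_i\theta_iy_i-S)+\sum_iy_i$. So $w$ is tie-free, the setting $y=0$ contributes no positive points, and each $y\ne0$ contributes $F(\sum_i\theta_iy_i)$. We group these seven contributions.

- The symmetry of $S$ about $\Sigma/2$ and (5) give $F(\theta_1)+F(\theta_2)=2^{n-3}+H$.
- By (6), $F(\theta_3)+F(\theta_1+\theta_3)=2^m(2\theta_3+\theta_1+2-\omega)$.
- The other three thresholds are at least $\theta_1+\theta_2\ge\Sigma$, and each contributes $2^{n-3}$.

The total is $t$, and $\|w\|=O(M)=n^{O(1)}$. ∎

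*Proof of Theorem 4.2.* The case $n=1$ is immediate, so let $n\ge2$. By Lemmas C.1 and C.2, every string of length at most $n$ that begins with $100$ or $1010$ is realised with norm $n^{O(1)}$. Strings too short for those lemmas have bounded norm. By complementation, the same holds for strings that begin with $011$.

We may assume that the expansion of $t$ begins with $1$, by complementing if necessary. If it is not constant, consider the suffix that starts at the last $1$ of its initial run. This suffix has length at most $3$, or it begins with $100$, $1010$ or $1011$. In the last case, removing its first digit leaves a string that begins with $011$. The expansion is thus a possibly empty run of ones followed by a string already covered, and one concatenation finishes the proof. ∎

## D Proof of Theorem 5.1

Replacing $w$ by $-w$ shows that $P^*(t)=P^*(2^n-1-t)$. We may therefore assume $1\le t<2^{n-1}$, so that $2^{k-1}<t+1\le2^k$. Throughout, $n$ is sufficiently large.

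### D.1 The lower bound

By Theorem 4.2 there is a tie-free $u\in\mathbb Z^k$ with $\mathcal T(u)=t$ and $\|u\|\le k^C$. Put $\epsilon=1/(2nk^C)$, and consider the event
$$|w_i-\epsilon u_i|<\epsilon/k\quad(i\le k),\qquad w_i<-1/n\quad(i>k).$$
On this event, $\langle w,x\rangle$ has the sign of $\langle u,x\rangle$ for every $x$ supported on the first $k$ coordinates. For every other $x$ it is negative, since $\sum_{i\le k}|w_i|\le\epsilon(k^C+1)\le1/n$. The whole event thus produces one function in $\mathbb F_t$. Its probability is at least
$$\left(\frac{\gamma}{nk^{C+1}}\right)^k\left(\frac12-\frac\Gamma n\right)^{n-k}\ge2^{-n}n^{-k}(2k)^{-C'k}$$
for a constant $C'$ that depends only on the initialisation.

### D.2 The upper bound

We pass to subset sums, as Mingard et al. (2019) do in their proof of uniformity. Fix $f\in\mathbb F_t$ with $P(f)>0$. Put $a_i=|w_i|$ and $a(X)=\sum_{i\in X}a_i$. The values of $f$ at the unit vectors determine the set $X_+$ of positive weights, and
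$$\langle w,\mathbf 1_X\rangle=a(X_+)-a(X\triangle X_+).$$
Define
$$\mathcal E=\{X\triangle X_+:f(\mathbf 1_X)=1\}\cup\{X_+\}.$$
Let $\Omega$ be the set of positive vectors $a$ with distinct subset sums for which $\mathcal E$ consists of the $t+1$ sets with the smallest sums. The signs of the weights are uniform and independent of $a$, so
$$P(f)\le2^{-n}\Pr(a\in\Omega).$$
In particular $\Omega$ is non-empty. The family $\mathcal E$ is closed under taking subsets, so its members have size at most $k$.

**Case 1: $k\le n^{0.9}$.** Let $d_i$ be the number of members of $\mathcal E$ that contain $i$. Suppose that $a\in\Omega$ and $a_i<a_j$. Replacing $j$ by $i$ maps the members containing $j$ but not $i$ injectively to those containing $i$ but not $j$. Hence $d_i\ge d_j$, and equality implies that $\mathcal E$ is invariant under exchanging $i$ and $j$. Relabel so that $d_1\ge\dots\ge d_n$. Since $|\mathcal E|>2^{k-1}$, we have $d_k>0$.

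If $d_j>d_{j+1}$ for some $k\le j\le n-k$, then the $j$ smallest coordinates of every $a\in\Omega$ are the first $j$. By exchangeability,
$$\Pr(a\in\Omega)\le1\Big/\binom nj\le1\Big/\binom nk.$$

Otherwise $\mathcal E$ is invariant under all permutations of $V=\{k+1,\dots,n-k\}$, and it contains the singletons of $V$. Its members inside $V$ are then exactly the sets of size at most $r$, for some $1\le r\le k$. So for $a\in\Omega$, the $r$ largest coordinates in $V$ have a smaller sum than the $r+1$ smallest. If $z$ is the $(r+1)$-th smallest, then the $r$-th largest is below $(r+1)z/r\le2z$. Thus all but at most $4k$ coordinates of $a$ lie in $[z,2z]$.

The lower bound on the density gives $\beta:=\sup_{z>0}\Pr(z\le a_1\le2z)<1$. A union bound over the coordinate equal to $z$ and the exceptional coordinates gives
$$\Pr(a\in\Omega)\le n^{4k+1}\beta^{\,n-4k-1}\le n^{-k}\le1\Big/\binom nk.$$
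Since $\binom nk\ge(n/k)^k\ge n^{k/10}$, both upper bounds hold in this case.

**Case 2: $k>n^{0.9}$.** For $a\in\Omega$ put $\theta(a)=\max_{X\in\mathcal E}a(X)$. Exactly half of the subset sums are below $\|a\|/2$, and $|\mathcal E|\le2^{n-1}$, so $\theta(a)<\|a\|/2$. We first discard two unlikely parts of $\Omega$.

By Markov's inequality,
$$\Pr(\|a\|_2>n^{0.55})\le\big(\mathbb E\,e^{\kappa w_1^2}\big)^ne^{-\kappa n^{1.1}}\le n^{-n}.$$

Next suppose that $a\in\Omega$ and $\theta(a)<n^{0.7}$. Each member of $\mathcal E$ contains at most $n^{0.85}$ indices with $a_i>n^{-0.15}$. If $s$ indices have $a_i\le n^{-0.15}$, then
$$2^{k-1}<|\mathcal E|\le2^s(n+1)^{n^{0.85}},$$
so $s\ge j:=\lceil k/2\rceil$. The probability of this is at most
$$\binom nj(2\Gamma n^{-0.15})^j\le(4e\Gamma n^{-0.05})^j\le n^{-k/50}.$$

Let $\Omega'$ be the rest of $\Omega$, which we may assume is non-empty. Its members satisfy
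$$\|a\|_\infty\le\eta:=n^{0.55},\qquad\|a\|\le n^{1.05},\qquad\theta(a)\ge n^{0.7}.$$
Fix $a\in\Omega'$, let $a'\in\Omega'$ be arbitrary, and consider the polytope
$$\Pi=\{z\in[0,1]^n:\langle a,z\rangle=\theta(a)\}.$$
A vertex $z$ of $\Pi$ has at most one fractional coordinate. Rounding it down gives a member of $\mathcal E$, so $\langle a',z\rangle\le\theta(a')+\eta$. Rounding it up, or raising one zero coordinate to $1$ if $z$ is integral, gives a set outside $\mathcal E$. So $\langle a',z\rangle\ge\theta(a')-\eta$. By convexity both bounds hold throughout $\Pi$.

Put $\phi=\theta(a)/\|a\|\in[n^{-0.35},1/2]$. If $\|v\|_\infty\le1$ and $\langle a,v\rangle=0$, then both points $\phi(\mathbf 1\pm v)$ lie in $\Pi$. Therefore $\langle a',v\rangle\le\eta/\phi\le n^{0.9}$. By linear programming duality,
$$\min_{\xi\in\mathbb R}\|a'-\xi a\|=\max\{\langle a',v\rangle:\|v\|_\infty\le1,\ \langle a,v\rangle=0\}\le n^{0.9}.$$

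The minimiser satisfies $\|\xi a\|\le2n^{1.05}$. Hence $\Omega'$ lies within $\ell_1$ distance $n^{0.9}$ of a segment of length $4n^{1.05}$, and it is covered by $n$ balls of $\ell_1$ radius $2n^{0.9}$. Each ball has volume $(4n^{0.9})^n/n!\le(4en^{-0.1})^n$. The joint density of the absolute values is at most $(2\Gamma)^n$, so $\Omega'$ has probability at most
$$n\,(8e\Gamma n^{-0.1})^n\le n^{-n/20}.$$

Adding the three parts gives
$$\Pr(a\in\Omega)\le n^{-n}+n^{-k/50}+n^{-n/20}\le n^{-k/100}.\qquad∎$$
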